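# A Vector Weierstrass Theorem for Strictly Decreasing Lower Semicontinuous Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Strictly decreasing cone lower semicontinuity is the continuity hypothesis of a vector Ekeland variational principle of Bao, Gutiérrez, Novo and Ródenas-Pedregosa. We ask on which Hausdorff spaces it yields an efficient point without any perturbation, for every convex cone in every real linear space. In ZFC we prove that every compact Fréchet–Urysohn space has this property, and that every space having it is compact and sequential. Under the Proper Forcing Axiom, the property holds exactly on the compact sequential spaces. Under $\mathfrak b=\mathfrak c$ and club guessing, in particular under $\diamondsuit$, it fails on a compact sequential space. Thus, if a supercompact cardinal is consistent, ZFC does not decide the vector Weierstrass theorem on compact sequential spaces.

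**KEYWORDS**

Efficient point; strictly decreasing cone lower semicontinuity; Weierstrass theorem; sequential space; Proper Forcing Axiom

**AMS CLASSIFICATION**

90C29; 49J27; 54D55; 54A35

## 1. Introduction

The Ekeland variational principle remains true when lower semicontinuity is tested only along sequences with decreasing values (see [7,17]). Bao, Gutiérrez, Novo and Ródenas-Pedregosa [3, Definition 4.9] introduced a still weaker notion for a function $g$ from a topological space into a real linear space ordered by a convex cone $D$: only sequences with *strictly* decreasing values are tested. On complete metric spaces, they obtained efficient points of a perturbation of $g$ without any topology on the final space [3, Corollary 4.10].

Ekeland's principle is a substitute for the Weierstrass theorem when compactness is missing. It is therefore natural to ask for the Weierstrass theorem that corresponds to their notion.

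> *On which spaces does every strictly $\le_D$-decreasing lower semicontinuous function have an efficient point, whatever the cone $D$ is?*

For real-valued functions, sequential compactness is enough. For vector-valued functions, there are two usual routes to existence. The first combines compactness with closed sublevel sets (see [5]). The second restricts the order. Brézis and Browder [6] use a monotone real function, and Gajek and Zagrodny [13,14] use countably orderable sets, whose well-ordered chains are countable (see also [15]). Neither hypothesis is assumed here. A sublevel set need not even be sequentially closed, since nothing is known about limits of points with incomparable values, and chains of values may be uncountable.

Call a Hausdorff space with the above property a *Weierstrass space*. We prove the following results.

1. In ZFC, every compact Fréchet–Urysohn space is a Weierstrass space. This covers compact metric spaces and weakly compact subsets of Banach spaces (Corollary 3.2).
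2. In ZFC, every Weierstrass space is compact and sequential (Theorem 3.4).
3. Under the Proper Forcing Axiom (PFA), the converse of the second statement holds (Corollary 4.5).
4. Under $\mathfrak b=\mathfrak c$ and club guessing, that converse fails for a space of sequential order two (Theorem 5.1).

Fréchet–Urysohn spaces are those of sequential order at most one. The fourth result thus shows that the first cannot be extended in ZFC to the next order.

The first two results have short proofs. Transfinite chain arguments of the same kind are familiar for closed orders (see [16]). The main work lies in the last two.

The proof of the third follows the method of Balogh's solution of the Moore–Mrówka problem [1,2]. It uses Todorčević's elementary submodels as side conditions [20] and a maximal filter, as in Eisworth [10]. Those topological arguments work in a countably compact set, whereas here only monotone sequences have useful limits and the order need not be directed. Propositions 4.2 and 4.3 overcome these two difficulties. The fourth result uses the technique of Ostaszewski [19] and van Douwen [8] for adding limit points to a locally compact space.

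Section 2 reduces the problem to a statement on dynamic systems. Section 3 contains the ZFC results, Section 4 the theorem under PFA, and Section 5 the counterexample.

## 2. Preliminaries

All topological spaces are nonempty and Hausdorff. A set is *sequentially closed* if it contains the limits of its convergent sequences. A space is:

- *sequential* if its sequentially closed sets are closed;
- *Fréchet–Urysohn* if each point of $\operatorname{cl}A$ is the limit of a sequence in $A$, for every set $A$;
- *countably tight* if each point of $\operatorname{cl}A$ is in the closure of a countable subset of $A$, for every set $A$.

The *sequential order* is at most two if every closure is obtained by adding limits of sequences twice. Sequential spaces are countably tight, and compact sequential spaces are sequentially compact (see [11]).

A space is *angelic* if each relatively countably compact set $A$ has compact closure and each point of $\operatorname{cl}A$ is the limit of a sequence in $A$. Metric spaces, compact Fréchet–Urysohn spaces and Banach spaces with their weak topology are angelic (see [12]).

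Let $Y$ be a real linear space and $D\subseteq Y$ a convex cone with $0\in D$. We write $y_1\le_D y_2$ if $y_2-y_1\in D$. A point $\bar x$ is an *efficient point* of $g:X\to Y$ if $g(x)\le_D g(\bar x)$ implies $g(\bar x)\le_D g(x)$.

**Definition 2.1** ([3]). A function $g:X\to Y$ is *$\le_D$-decreasing lsc* if
$$x_n\to x,\quad g(x_{n+1})\le_D g(x_n)\ \ \forall n\quad\Longrightarrow\quad g(x)\le_D g(x_n)\ \ \forall n .$$
It is *strictly $\le_D$-decreasing lsc* if this is required only when $g(x_{n+1})\ne g(x_n)$ for all $n$.

**Definition 2.2.** A space $X$ is a *Weierstrass space* if, for all $Y$ and $D$, every strictly $\le_D$-decreasing lsc function $g:X\to Y$ has an efficient point.

Let $\prec$ be a strict partial order on $X$. We read $x\prec y$ as "$y$ improves on $x$" and consider the dynamic system
$$\Phi(x):=\{y\in X:x\prec y\}.$$
Its generalized Picard sequences are the *increasing* sequences, those with $x_n\prec x_{n+1}$ for all $n$. A point $x$ is *terminal* if $\Phi(x)=\emptyset$. Given $x_0\in X$, we use two conditions.

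**(L)** If an increasing sequence $(u_n)$ converges to $u$, then $u_n\prec u$ for all $n$.

**(S)** Every increasing sequence in $\Phi(x_0)$ has a convergent subsequence.

**Lemma 2.3.**

(i) *If $g$ is strictly $\le_D$-decreasing lsc, then*
$$x\prec y\iff g(y)-g(x)\in(-D)\setminus D$$
*defines a strict partial order satisfying (L). Its terminal points are the efficient points of $g$.*

(ii) *Every strict partial order satisfying (L) arises in this way from a bounded, injective, $\le_D$-decreasing lsc function $g:X\to\ell^\infty(X)$, where $D$ is the cone of nonnegative functions.*

**Proof.** (i) The set $N:=(-D)\setminus D$ satisfies $0\notin N$ and $N-D\subseteq N$. So $\prec$ is irreflexive and transitive. If an increasing sequence $(u_n)$ converges to $u$, then $g(u)\le_D g(u_{n+1})$, and hence $g(u)-g(u_n)\in N-D\subseteq N$. The last assertion is the definition of efficiency.

(ii) Let $-g(x)$ be the characteristic function of $\{u:u\preceq x\}$. Then $g(y)\le_D g(x)$ if and only if $x\preceq y$. A sequence with $\le_D$-decreasing values is therefore eventually constant or has an increasing subsequence. By (L), $g$ is $\le_D$-decreasing lsc. ∎

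Hence $X$ is a Weierstrass space exactly when every strict partial order on $X$ satisfying (L) has a terminal point.

We finish by recalling the set theory that is needed (see [18]). A poset $\mathbb P$ is *proper* if the following holds for a sufficiently large regular $\chi$ and every countable elementary submodel $M^*$ of $H(\chi)$ containing $\mathbb P$ and some fixed parameters. Each $q\in\mathbb P\cap M^*$ has an extension $q^+$ such that, for every dense set $\mathcal D\in M^*$, every extension of $q^+$ is compatible with an element of $\mathcal D\cap M^*$.

PFA asserts that any $\aleph_1$ dense subsets of a proper poset are met by one filter. It is consistent if a supercompact cardinal is. Balogh [1] proved that, under PFA, compact countably tight spaces are sequential.

The equality $\mathfrak b=\mathfrak c$ says that any family of fewer than $\mathfrak c$ functions $\mathbb N\to\mathbb N$ is eventually dominated by a single function. *Club guessing* is the following statement.

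**(CG)** To each countable limit ordinal $\delta$ one can assign a strictly increasing sequence $(\delta_n)$ with supremum $\delta$, so that every closed unbounded subset of $\omega_1$ contains all terms of one of these sequences.

Both $\mathfrak b=\mathfrak c$ and (CG) follow from $\diamondsuit$, which holds in the constructible universe.

## 3. Existence of efficient points in ZFC

**Theorem 3.1.** *Let $X$ be angelic, $x_0\in X$, and let $\prec$ satisfy (L) and (S). Then $\Phi(x_0)\cup\{x_0\}$ contains a terminal point.*

**Proof.** Suppose not. Transfinite recursion gives a $\prec$-increasing family $(u_\alpha)_{\alpha<\kappa}$ in $\Phi(x_0)$ such that no $z$ satisfies $u_\alpha\prec z$ for all $\alpha$. As no $u_\alpha$ is terminal, $\kappa$ is a limit ordinal.

Every sequence of ordinals has a constant or a strictly increasing subsequence. By (S), the sets $A_\alpha:=\{u_\beta:\alpha<\beta<\kappa\}$ are thus relatively countably compact. Their closures are compact and nested, so they have a common point $z$.

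Fix $\alpha$. The point $z$ is the limit of a sequence in $A_\alpha$, which can be taken constant or increasing. In the first case $z\in A_\alpha$, and in the second (L) applies. In both cases $u_\alpha\prec z$. Since $\alpha$ was arbitrary, this is a contradiction. ∎

**Corollary 3.2** (Vector Weierstrass theorem). *Let $X$ be a compact Fréchet–Urysohn space, for instance a compact metric space or a weakly compact subset of a Banach space with its weak topology. Let $g:X\to Y$ be strictly $\le_D$-decreasing lsc. Then, for each $x_0\in X$, there is an efficient point $\bar x$ with $g(\bar x)\le_D g(x_0)$.*

**Proof.** The space is angelic and sequentially compact. Apply Lemma 2.3(i) and Theorem 3.1. ∎

The same theorem applies to vector equilibrium problems.

**Corollary 3.3.** *Let $X$ be angelic and let $f:X\times X\to Y$ satisfy $f(x,z)\le_D f(x,y)+f(y,z)$ for all $x,y,z$. Suppose that each sequence with $f(x_n,x_{n+1})\in(-D)\setminus D$ for all $n$ has a convergent subsequence. Suppose also that $f(x_n,x)\le_D0$ for all $n$ whenever such a sequence converges to $x$. Then some $\bar x$ satisfies $f(\bar x,x)\notin(-D)\setminus D$ for all $x\in X$.*

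**Proof.** Put $x\prec y$ if $f(x,y)\in(-D)\setminus D$. The triangle inequality gives $f(x,x)\in D$, so $\prec$ is irreflexive. Transitivity and (L) follow from the triangle inequality and the inclusion $N-D\subseteq N$ used in Lemma 2.3. Now apply Theorem 3.1. ∎

**Remark 1.** Let $X$ be a complete metric space and suppose that $d(u_n,u_{n+1})\to0$ along all increasing sequences, as in the Dancs–Hegedüs–Medvegyev theorem (condition (B2) of [3, Theorem 2.6]). Subsequences of increasing sequences are increasing, so all these sequences are Cauchy and (S) holds. For strict partial orders satisfying (L), Theorem 3.1 thus replaces (B2) and completeness by the weaker condition (S).

Although the hypothesis on $g$ involves only sequences, sequential compactness of $X$ is not sufficient.

**Theorem 3.4.** *Every Weierstrass space is compact and sequential.*

**Proof.** The sequentially closed subsets of $X$ are the closed sets of a finer topology $\tau_s$. It suffices to prove that $\tau_s$ is compact, since a compact topology finer than a Hausdorff one coincides with it.

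Suppose that $\tau_s$ is not compact. Choose a family $(C_\alpha)_{\alpha<\kappa}$ of sequentially closed sets with the finite intersection property and empty intersection, with the cardinal $\kappa$ as small as possible. By minimality, the sets $F_\alpha:=\bigcap_{\beta\le\alpha}C_\beta$ are nonempty. Define
$$\rho(x):=\min\{\alpha:x\notin F_\alpha\},\qquad x\prec y\iff\rho(x)<\rho(y).$$
Each point of $F_{\rho(x)}$ improves on $x$, so no point is terminal.

If an increasing sequence $(u_n)$ converges to $u$, then $u_m\in F_{\rho(u_n)}$ for $m>n$. Hence $u\in F_{\rho(u_n)}$, that is, $u_n\prec u$. So (L) holds, and Lemma 2.3(ii) shows that $X$ is not a Weierstrass space. ∎

**Example 3.5.** The Fréchet–Urysohn property is not necessary. Let $X$ be the one-point compactification of the Isbell–Mrówka space $\mathbb N\cup\mathcal A$, where $\mathcal A$ is an infinite maximal almost disjoint family. This is the standard compact sequential space that is not Fréchet–Urysohn.

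Consider the family $(u_\alpha)_{\alpha<\kappa}$ in the proof of Theorem 3.1. If $\kappa$ has countable cofinality, sequential compactness and (L) give a point above the whole family. Otherwise a tail lies in the compact Fréchet–Urysohn space $X\setminus\mathbb N$, and the original argument applies. So $X$ is a Weierstrass space.

## 4. Existence of efficient points under PFA

**Theorem 4.1** (PFA). *Let $X$ be a regular, Lindelöf, countably tight space, $x_0\in X$, and let $\prec$ satisfy (L) and (S). Then $\Phi(x_0)\cup\{x_0\}$ contains a terminal point.*

We prepare the proof with three propositions, none of which uses PFA. Throughout, suppose that the conclusion fails. Then $P:=\Phi(x_0)$ is nonempty and has no terminal point.

A set $H\subseteq P$ is called:

- *stable* if it contains the limits of its convergent increasing sequences;
- *upper* if $\Phi(x)\subseteq H$ for all $x\in H$;
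- *cofinal* if it meets $\Phi(x)$ for all $x\in P$.

By (L), upper sets are stable, and so are the traces of closed sets on $P$. Finite unions and intersections of stable sets are stable.

By Zorn's lemma, fix a maximal family $\mathcal F\ni P$ of stable sets all of whose finite intersections are cofinal. It is closed under finite intersections, and
$$H\text{ stable},\quad H\cap F\text{ cofinal for all }F\in\mathcal F\quad\Longrightarrow\quad H\in\mathcal F. \tag{1}$$
A set $S\subseteq P$ is *large above* $c\in P$ if
$$S\cap F\cap\Phi(u)\ne\emptyset\qquad\forall F\in\mathcal F,\ \forall u\succeq c .$$
Finally, put $c^\perp:=\{u\in P:\Phi(u)\cap\Phi(c)=\emptyset\}$. This is an upper set, and it is disjoint from $\Phi(c)$ because no point of $P$ is terminal.

**Proposition 4.2.**

(i) *If $H$ is stable and large above $c$, then $H\cup c^\perp\in\mathcal F$.*

(ii) *For each $S\subseteq P$ there is $F_S\in\mathcal F$ such that, for every $a\in F_S$, either $S$ is large above $a$ or $S\cap F_S\cap\Phi(a)=\emptyset$.*

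(iii) *There is $x^*\in P$ such that each $x\in\Phi(x^*)$ has an open neighbourhood $W_x$, a set $F_x\in\mathcal F$ and a point $p_x\succ x$ with*
$$W_x\cap F_x\cap\Phi(p_x)=\emptyset. \tag{2}$$

**Proof.** (i) Let $F\in\mathcal F$ and $u\in P$. If $u\in c^\perp$, then $\emptyset\ne F\cap\Phi(u)\subseteq c^\perp$. Otherwise pick $v\in\Phi(u)\cap\Phi(c)$. The set $H\cap F\cap\Phi(v)$ is nonempty and contained in $\Phi(u)$. Now apply (1).

(ii) Let $J$ be the set of all $c\in P$ for which some $H_c\in\mathcal F$ satisfies $S\cap H_c\cap\Phi(c)=\emptyset$. Choose a maximal $I\subseteq J$ such that the sets $\Phi(c)$, $c\in I$, are pairwise disjoint. Put
$$O:=P\cap\bigcap_{c\in I}c^\perp,\qquad F_S:=O\cup\bigcup_{c\in I}\bigl(H_c\cap\Phi(c)\bigr).$$
The set $O$ is upper, and it misses $J$ by the maximality of $I$. So $S$ is large above every point of $O$.

The sets $O$ and $\Phi(c)$, $c\in I$, are pairwise disjoint upper sets. An increasing sequence in $F_S$ therefore stays in $O$ or in a single $H_c\cap\Phi(c)$. Thus $F_S$ is stable.

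Let $F\in\mathcal F$ and $u\in P$. If $u\in O$, then $\emptyset\neq F\cap\Phi(u)\subseteq O$. Otherwise there are $c\in I$ and $v\in\Phi(u)\cap\Phi(c)$, and then
$$\emptyset\ne F\cap H_c\cap\Phi(v)\subseteq F\cap F_S\cap\Phi(u).$$
By (1), $F_S\in\mathcal F$.

Finally, if $a\in F_S\setminus O$, then $a\in\Phi(c)$ for some $c\in I$. So $F_S\cap\Phi(a)\subseteq H_c\cap\Phi(c)$, which misses $S$.

(iii) Call $x\in P$ *attracting* if $W\cap P$ is large above $x$ for every open $W\ni x$. A point that is not attracting admits $W_x,F_x,p_x$ as in (2).

Suppose that $x\prec y$ and both are attracting. Take disjoint open sets $W\ni x$ and $W'\ni y$. By (i), the set $F:=(P\cap\operatorname{cl}W)\cup y^\perp$ belongs to $\mathcal F$. But $W'\cap F\cap\Phi(y)=\emptyset$, a contradiction.

So we may take for $x^*$ an attracting point if there is one, and any point of $P$ otherwise. ∎

By regularity, choose open sets $V_x$ with $x\in V_x\subseteq\operatorname{cl}V_x\subseteq W_x$. Fix a large regular cardinal $\theta$. A *model* is a countable elementary submodel of $H(\theta)$ containing $X$, its topology, $\prec$, $P$, $\mathcal F$, $x^*$ and the map $x\mapsto(V_x,W_x,F_x,p_x)$.

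A *node* is a pair $(M,x)$, where $M$ is a model and $x$ is the limit of an increasing sequence $(a_n)$ in $M\cap\Phi(x^*)$ that lies eventually in each member of $\mathcal F\cap M$. In particular, $x\in\Phi(x^*)$.

For every model $M$ and every $b\in M$ with $b\succeq x^*$, there is a node $(M,x)$ with $b\prec x$. Indeed, enumerate $\mathcal F\cap M$. By elementarity, choose an increasing sequence in $M\cap\Phi(b)$ whose $n$-th term belongs to the first $n$ sets. Then use (S) and (L).

**Proposition 4.3.** *Let $(M,x)$ be a node.*

(i) *The point $x$ belongs to every $F\in\mathcal F\cap M$.*

(ii) *Let $S\in M$ with $x\in S\subseteq P$, and let $b\in M\cap P$ with $b\prec x$. Then $S$ is large above some $c\in M$ with $b\prec c\prec x$.*

(iii) *Let $R\in M$ be a set of pairs $(s,b)\in P\times P$ with $s\prec b$. Suppose that its set $\operatorname{dom}R$ of first coordinates is large above some $c\in M\cap P$ with $c\prec x$. Then, for every open $W\ni x$, there is $(s,b)\in R\cap M$ with $s\in W$ and $b\prec x$.*

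The set $W$ in (iii) need not belong to $M$.

**Proof.** Let $(a_n)$ be as in the definition of a node. Part (i) follows from the stability of $F$.

We first note that
$$H,c\in M,\quad c\prec x,\quad H\text{ stable and large above }c\quad\Longrightarrow\quad a_n\in H\text{ for all large }n. \tag{3}$$
Indeed, $H\cup c^\perp\in\mathcal F\cap M$ by Proposition 4.2(i), and $a_n\notin c^\perp$ because $x\in\Phi(a_n)\cap\Phi(c)$.

(ii) By (3) applied to $\Phi(b)$, we have $b\prec a_n$ for large $n$. Take the set $F_S$ of Proposition 4.2(ii) in $M$. For large $n$ we have $a_n\in F_S$ and $x\in S\cap F_S\cap\Phi(a_n)$. So $S$ is large above $a_n$, and we put $c:=a_n$.

(iii) Let $H_0$ be the set of limits of convergent sequences $(s_n)$ for which there are $b_n$ with
$$(s_n,b_n)\in R,\qquad b_n\prec s_{n+1}\qquad\forall n. \tag{4}$$
Given $F\in\mathcal F$ and $u\succeq c$, the largeness of $\operatorname{dom}R$ provides pairs satisfying (4) with all $s_n\in F\cap\Phi(u)$. Condition (4) passes to subsequences. By (S), (L) and the stability of $F$, the set $H_0\cap F\cap\Phi(u)$ is nonempty. Thus $H_0$ is large above $c$.

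For $0<\alpha<\omega_1$, let $H_\alpha$ consist of $\bigcup_{\beta<\alpha}H_\beta$ and the limits of its convergent increasing sequences. The set $H:=\bigcup_{\alpha<\omega_1}H_\alpha$ belongs to $M$, is stable, and is large above $c$. By (3), there are points
$$u\in H\cap M\cap W\quad\text{with}\quad u\prec x,$$
namely $u=a_n$ for large $n$. Among all such points, choose $u\in H_\alpha$ with $\alpha$ as small as possible.

Suppose that $\alpha>0$. By elementarity, $M$ contains an increasing sequence in $\bigcup_{\beta<\alpha}H_\beta$ converging to $u$. All its terms belong to $M$ and precede $u$, and a late term lies in $W$. This contradicts the choice of $\alpha$.

Hence $u\in H_0$, and $M$ contains a sequence of pairs satisfying (4) with $s_n\to u$. For large $n$ we have $(s_n,b_n)\in R\cap M$, $s_n\in W$ and $b_n\prec s_{n+1}\prec u\prec x$. ∎

Order the nodes by
$$(M,x)\lhd(N,y)\iff(M,x)\in N\ \text{ and }\ p_x\prec y .$$
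This is a strict partial order, and $(M,x)\lhd(N,y)$ implies $M\subseteq N$. Let $\mathbb P$ be the set of finite $\lhd$-chains of nodes. For $q\in\mathbb P$ and $\nu=(N,y)\in q$, put
$$U(q,\nu):=\bigcap\{V_z:(N',z)\in q,\ \nu\unlhd(N',z),\ y\in V_z\}.$$
This is an open neighbourhood of $y$ contained in $V_y$.

We say that $r$ *extends* $q$, written $r\le q$, if $r\supseteq q$ and the following holds. Whenever $(M,x)\in r\setminus q$ lies below some node of $q$, and $\nu$ is the first such node, then $x\in U(q,\nu)$.

This relation is transitive. Indeed, let $r\le q$ and $\nu'\in r$, and let $\nu$ be the first node of $q$ with $\nu'\unlhd\nu$. The point of $\nu'$ lies in every $V_z$ occurring in $U(q,\nu)$. Hence $U(r,\nu')\subseteq U(q,\nu)$, and transitivity follows.

Notice also that, if $M$ is a model and $q\in M$, then $q$ can be extended by placing a node $(M,x)$ on top.

**Proposition 4.4.** *The poset $\mathbb P$ is proper.*

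**Proof.** Let $M^*$ be a countable elementary submodel of a large $H(\chi)$ containing $H(\theta)$, $\mathbb P$ and the objects fixed above. Then $M:=M^*\cap H(\theta)$ is a model. Given $q\in\mathbb P\cap M^*$, let $q^+$ be obtained by placing a node $(M,x)$ on top of $q$.

Let $\mathcal D\in M^*$ be dense and let $q'\le q^+$. We must find $r\in\mathcal D\cap M^*$ compatible with $q'$. After extending $q'$, we may assume $q'\in\mathcal D$. Write
$$q'=q_0\cup\{\nu_1\lhd\dots\lhd\nu_k\},\qquad \nu_i=(M_i,x_i),\qquad \nu_1=(M,x),$$
where $q_0$ consists of the nodes below $\nu_1$. Then $q_0\in M$.

Let $T_k$ be the set of all tuples $(s_1,\dots,s_k,p_{s_k})$ for which there are nodes
$$(N_1,s_1)\lhd\dots\lhd(N_k,s_k)$$
lying above all nodes of $q_0$ and forming, together with $q_0$, a member of $\mathcal D$. The set $T_k\subseteq P^{k+1}$ belongs to $M^*\cap H(\theta)=M$.

For $j=k-1,\dots,0$ and $\mathbf s=(s_1,\dots,s_j)\in P^j$, define
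$$R(\mathbf s):=\{(s,b):(\mathbf s,s,b)\in T_{j+1}\}.$$
Let $T_j$ consist of all $(\mathbf s,c)\in P^{j+1}$ such that $\operatorname{dom}R(\mathbf s)$ is large above $c$ and, if $j\geq1$, also $s_j\prec c$. Every $T_j$ belongs to $M$, and each pair $(s,b)\in R(\mathbf s)$ satisfies $s\prec b$.

*Step 1. There is $c_0\in T_0\cap M$ with $c_0\prec x$.*

We have $(x_1,\dots,x_k,p_{x_k})\in T_k$. Suppose that $j<k$ and $(x_1,\dots,x_{j+1},c_{j+1})\in T_{j+1}$ for some $c_{j+1}$. The set $\operatorname{dom}R(x_1,\dots,x_j)$ belongs to $M_{j+1}$ and contains $x_{j+1}$.

Apply Proposition 4.3(ii) to the node $\nu_{j+1}$, with $b=x_j$ if $j\ge1$ and $b=x^*$ if $j=0$. We obtain $c_j\in M_{j+1}$ with $c_j\prec x_{j+1}$ and $(x_1,\dots,x_j,c_j)\in T_j$. Downward induction gives the claim.

*Step 2. Construction of $r$.*

Put $W:=U(q',\nu_1)$ and $b_0:=c_0$. Suppose that $j<k$, that $(s_1,\dots,s_j,b_j)\in T_j\cap M$, and that $b_j\prec x$. Proposition 4.3(iii), applied to $(M,x)$ and $R(s_1,\dots,s_j)$, gives $s_{j+1}\in W$ and $b_{j+1}\prec x$ such that
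$$(s_1,\dots,s_{j+1},b_{j+1})\in T_{j+1}\cap M .$$
After $k$ steps we have $(s_1,\dots,s_k,p_{s_k})\in T_k\cap M$, with all $s_i\in W$ and $p_{s_k}\prec x$. By the elementarity of $M^*$, there is a corresponding condition
$$r=q_0\cup\{(N_1,s_1),\dots,(N_k,s_k)\}\in\mathcal D\cap M^* .$$

Its nodes belong to $M$ and $p_{s_k}\prec x$, so they all lie below $\nu_1$. Thus $r\cup q'\in\mathbb P$. This condition extends $r$, because the added nodes lie on top. It extends $q'$, because every $s_i$ belongs to $U(q',\nu_1)$. ∎

**Proof of Theorem 4.1.** For $\alpha<\omega_1$, the conditions having a node $(M,x)$ with $\alpha\in M$ form a dense set. By PFA and Proposition 4.4, some filter $G\subseteq\mathbb P$ meets all these sets.

The union of $G$ is a $\lhd$-chain along which the countable ordinals $M\cap\omega_1$ increase strictly and are unbounded. So it can be enumerated increasingly as $\nu_\xi=(M_\xi,z_\xi)$, $\xi<\omega_1$.

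If $\xi<\eta$, then $F_{z_\xi}\in M_\eta$ and $p_{z_\xi}\prec z_\eta$. Proposition 4.3(i) and (2) give
$$z_\eta\notin W_{z_\xi}\qquad(\xi<\eta). \tag{5}$$

Fix $\xi$ and choose $q\in G$ containing $\nu_\xi$. Let $I$ be the finite set of all $\zeta\le\xi$ with $\nu_\zeta\in q$. Every node $\nu_\gamma$ with $\gamma\le\xi$ belongs to an extension of $q$. Therefore $z_\gamma\in V_{z_\zeta}$ for some $\zeta\in I$, and so
$$\operatorname{cl}\{z_\gamma:\gamma\le\xi\}\subseteq\bigcup_{\zeta\in I}W_{z_\zeta}.$$
By (5), this open set contains no $z_\eta$ with $\eta>\xi$. Consequently,
$$\operatorname{cl}\{z_\gamma:\gamma\le\xi\}\cap\operatorname{cl}\{z_\eta:\eta>\xi\}=\emptyset\qquad\forall\xi<\omega_1. \tag{6}$$

Since $X$ is Lindelöf, some point $z$ belongs to all the sets $\operatorname{cl}\{z_\eta:\eta>\xi\}$. By countable tightness, $z\in\operatorname{cl}\{z_\gamma:\gamma\le\xi\}$ for some $\xi<\omega_1$. This contradicts (6). ∎

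**Corollary 4.5** (PFA). *For a Hausdorff space $X$, the following statements are equivalent.*

(a) *$X$ is a Weierstrass space.*

(b) *For all $Y$ and $D$, every strictly $\le_D$-decreasing lsc function $g:X\to Y$ and every $x_0\in X$, there is an efficient point $\bar x$ with $g(\bar x)\le_D g(x_0)$.*

(c) *$X$ is compact and sequential.*

(d) *$X$ is compact and countably tight.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.4. A compact sequential space is regular, Lindelöf, countably tight and sequentially compact. So (c) implies (b) by Lemma 2.3(i) and Theorem 4.1. The equivalence of (c) and (d) is Balogh's theorem [1]. ∎

## 5. A compact sequential space that is not a Weierstrass space

**Theorem 5.1.** *Assume $\mathfrak b=\mathfrak c$ and (CG). There are a compact sequential space $X$ of sequential order two and a bounded, injective, $\le_D$-decreasing lsc function $g:X\to\ell^\infty(X)$ whose range is totally ordered and which has no efficient point. Here $D$ is the cone of nonnegative functions.*

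**Proof.** Fix the sequences $(\delta_n)$ of (CG) and a map $\pi:\mathbb N\to\mathbb N$ that takes every value infinitely often. For a countable limit ordinal $\delta$, the *$\delta$-colour* of $\alpha<\delta$ is
$$\pi\bigl(\min\{n:\alpha\le\delta_n\}\bigr).$$
It is constant on $[0,\delta_0]$ and on each interval $(\delta_{n-1},\delta_n]$.

*Step 1. Construction of a locally compact space.*

We construct a Hausdorff space $T=\bigcup_{\alpha<\omega_1}L_\alpha$ with pairwise disjoint nonempty *levels* $L_\alpha$ of cardinality at most $\mathfrak c$. Write $\ell(t)=\alpha$ for $t\in L_\alpha$. Each $t$ will have a decreasing neighbourhood base of compact open sets $K(t,j)$, $j\in\mathbb N$, such that:

(T1) all points of $K(t,j)\setminus\{t\}$ have level less than $\ell(t)$;

(T2) for each $\beta<\ell(t)$ there is $j$ such that all points of $K(t,j)$ have level greater than $\beta$.

If $\alpha$ is zero or a successor, $L_\alpha$ consists of one isolated point.

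Let $\delta$ be a limit ordinal, and suppose that $T_\delta:=\bigcup_{\alpha<\delta}L_\alpha$ has been constructed. Give each of its points the $\delta$-colour of its level. By (T1) and (T2), this colour is locally constant.

Call a sequence in $T_\delta$ *rising* if its levels increase strictly to $\delta$. Enumerate the rising sequences as $(\sigma_\xi)_{\xi<\mathfrak c}$, allowing repetitions. For some $\xi$, we shall define a closed subset $B_\xi$ of $T_\delta$ and a new point $t_\xi$.

If $\sigma_\xi$ has infinitely many terms in a set $B_\eta$ with $\eta<\xi$, we define nothing. Otherwise, pass to a subsequence $(s_n)$ whose colours are all equal or pairwise distinct. For each previously defined $B_\eta$, all but finitely many $s_n$ have a basic neighbourhood missing $B_\eta$. There are fewer than $\mathfrak b$ such sets. We can therefore choose $j_n$ so large that the sets $K^\xi_n:=K(s_n,j_n)$ have the following properties:

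- each $K^\xi_n$ has a single colour;
- for $n\ge1$, the levels of $K^\xi_n$ lie in $(\ell(s_{n-1}),\ell(s_n)]$;
- each earlier $B_\eta$ meets only finitely many $K_n^\xi$.

The family $(K^\xi_n)_n$ is locally finite in $T_\delta$, so $B_\xi:=\bigcup_nK^\xi_n$ is closed in $T_\delta$. Put
$$K(t_\xi,j):=\{t_\xi\}\cup\bigcup_{n\ge j}K^\xi_n ,$$
and let $L_\delta$ be the set of all the points $t_\xi$.

These neighbourhoods are compact and open, and they satisfy (T1) and (T2). The third property separates two new points. Conditions (T1) and (T2) separate a new point from an old one. This completes the recursion.

Each $K^\xi_n$ contains only finitely many terms of any rising sequence. Hence a rising sequence contained in $B_\xi$ converges to $t_\xi$. The construction thus gives two further properties.

(T3) Every sequence whose levels increase strictly to $\delta$ has a subsequence converging to a point of $L_\delta$.

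(T4) If such a sequence has constant $\delta$-colour $i$ and converges to $t_\xi$, then all the sets $K^\xi_n$ have colour $i$.

For (T4), observe that infinitely many $K_n^\xi$ have colour $i$. Their colours are thus not pairwise distinct, and so they are all equal.

By (T1) and (T2), the map $\ell$ is continuous and each level is closed and discrete. Let $X:=T\cup\{\infty\}$ be the one-point compactification of $T$.

*Step 2. The space $X$ is sequential.*

Let $A\subseteq X$ be sequentially closed. Since $T$ is first countable, $A\cap T$ is closed in $T$. If $\infty\in A$, then $A$ is closed in $X$.

Suppose that $\infty\notin A$. A sequence of distinct points of a closed discrete subset of $T$ converges to $\infty$. Hence $A$ contains no infinite closed discrete subset of $T$. In particular, $A$ is countably compact and meets each level in a finite set.

We claim that $A$ is countable. Otherwise $\ell(A)$ is unbounded in $\omega_1$, and it is closed by (T3). By (CG), there is $\delta$ such that we can choose $s_n\in A\cap L_{\delta_n}$ for every $n$.

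For each $i$, the terms $s_n$ with $\pi(n)=i$ form a rising sequence of $\delta$-colour $i$. By (T3), a subsequence converges to a point of $A\cap L_\delta$. By (T4), different colours give different points. So $A\cap L_\delta$ is infinite, a contradiction.

Thus $A$ is countable and countably compact. It is therefore compact, and hence closed in $X$.

Closures in $T$ are obtained by adding limits of sequences once, and afterwards only $\infty$ can be missing. So the sequential order of $X$ is at most two.

*Step 3. The function $g$.*

Order $X$ linearly as follows. The point $\infty$ comes first, lower levels precede higher ones, and each level carries the reverse of a well-ordering. No point is terminal.

An increasing sequence has only finitely many terms in each level. It therefore has a subsequence whose levels increase strictly to some $\delta<\omega_1$. If the sequence converges, then (T3) shows that its limit lies in $L_\delta$, above all its terms. Hence (L) holds, and Lemma 2.3(ii) provides $g$.

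By Corollary 3.2, $X$ is not Fréchet–Urysohn. So its sequential order is exactly two. ∎

**Corollary 5.2.** *If ZFC with a supercompact cardinal is consistent, then the statement "every compact sequential Hausdorff space is a Weierstrass space" is independent of ZFC.*

**Proof.** The statement holds under PFA by Corollary 4.5, and it fails under $\diamondsuit$ by Theorem 5.1. ∎

**Remark 2.** Martin's axiom with $\mathfrak c>\aleph_1$ cannot replace PFA in Corollary 4.5. Force it by a ccc poset over a model of $\diamondsuit$. Then $\mathfrak b=\mathfrak c$ holds. Moreover, (CG) is preserved, since every closed unbounded subset of $\omega_1$ in the extension contains one from the ground model. So Theorem 5.1 applies.

**Remark 3.** If the sublevel sets of $g$ are sequentially closed, then on a compact sequential space they are compact, and Zorn's lemma gives an efficient point. The independence is thus caused by testing semicontinuity only along monotone sequences. It is not caused by the word "strictly", since the function of Theorem 5.1 is $\le_D$-decreasing lsc. A different gap between sequential and topological hypotheses in vector optimization, concerning cone compactness, is exhibited in [9].

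## 6. Conclusions

On compact metric spaces and on weakly compact subsets of Banach spaces, the semicontinuity notion of [3] gives efficient points for every convex cone. No closedness, pointedness or countable orderability is needed. Among all Hausdorff spaces, the same conclusion requires a compact sequential domain. That condition is also sufficient under PFA, and it is insufficient under $\mathfrak b=\mathfrak c$ and club guessing.

We do not have a purely topological description of the Weierstrass spaces that is valid in ZFC. Nor have we determined whether the large cardinal in Corollary 5.2 can be avoided. It would also be of interest to obtain analogous results for the bifunction semicontinuity notions of [4].
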